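# Stochastic mathematical programs with equilibrium constraints and additive noise: what uniqueness of the equilibrium implies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies two-stage stochastic programs whose second stage is a variational inequality with a unique solution. No monotonicity, error bound or constraint qualification is assumed. We suppose that the first-stage vector enters $s$ of the equilibrium conditions through polynomials of degree $r$ with Lipschitz constant $L$. These conditions carry additive Gaussian noise of size $\sigma$, and the others carry additive noise with any density. We show that the distribution of the equilibrium is then an analytic function of the first-stage vector. Its derivatives and its Fisher information are bounded in terms of $r$, $s$, $L/\sigma$ and the distance to the boundary of the region where the assumptions hold, however large or ill conditioned the equilibrium problem is. For bounded objectives that are smooth in the first-stage vector, this gives condition-free bounds on the sample size and on the number of equilibrium computations needed for global and stationary solutions. The usual sample average approximation does not attain this sample size. If up to three equilibria are allowed, approximating the optimal value within a fixed error becomes NP-hard, even with one first-stage variable and $r=s=L=\sigma=1$.

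**Keywords:** stochastic programming; equilibrium constraints; variational inequality; sample average approximation; Bernstein inequality; score function; computational complexity

## 1. Introduction

We study the following stochastic mathematical program with equilibrium constraints (SMPEC):

$$
\begin{array}{ll}
\underset{x\in\mathcal X,\;y(\cdot)}{\text{Min}} & \mathbb E\,[F(x,y(\omega),\zeta(\omega))]\\
\text{s.t.} & \eta(\omega)\in H(x,y(\omega),\zeta(\omega))+\mathcal N_{\mathcal C}(y(\omega)),\quad\text{a.e. }\omega .
\end{array}\tag{1.1}
$$

The set $\mathcal X\subset\mathbb R^n$ is compact and convex, the set $\mathcal C\subset\mathbb R^m$ is closed and convex, both are non-empty, and $\mathcal N_{\mathcal C}$ is the normal cone. The random data $\xi=(\zeta,\eta)$ consist of an arbitrary random vector $\zeta$ and an independent shock $\eta\in\mathbb R^m$ with a density $p$. Once $x$ is chosen and $\xi$ is observed, the equilibrium solves the variational inequality (VI)

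$$
\eta\in H(x,y,\zeta)+\mathcal N_{\mathcal C}(y).\tag{1.2}
$$

If the solution $\bar y(x,\xi)$ is unique, then (1.1) amounts to minimizing

$$
f(x):=\mathbb E[Q(x,\xi)],\qquad Q(x,\xi):=F(x,\bar y(x,\xi),\zeta),
$$

over $\mathcal X$. We write $v^*$ for the optimal value.

SMPECs go back to Patriksson and Wynter [18]. Shapiro and Xu [21] analysed the sample average approximation (SAA) method for them. They regarded uniqueness of the equilibrium as the boundary of what could be solved numerically. Their sample size estimate, however, needs more than uniqueness. It involves a Lipschitz modulus of $Q(\cdot,\xi)$, which they obtain from strong monotonicity.

Later complexity results also rely on stability of the second stage. Cui et al. [5] assume strong monotonicity. Khanduri et al. [15] add a random linear term to a strongly convex, linearly constrained lower-level problem. Under a constraint qualification they prove that the expected objective is differentiable, and they compute Goldstein stationary points. Yang et al. [24] treat deterministic bilevel programs with non-unique solutions and derive iteration bounds from definability. On the negative side, Chen et al. [4] show that without strong convexity, stationary points of deterministic bilevel programs can be out of reach for a broad class of first-order methods. Sugishita and Carvalho [22] show that deterministic bilevel linear programming is NP-complete with one upper-level variable.

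We ask whether uniqueness itself has quantitative consequences. It does not control individual scenarios: in Section 4.1 a unique equilibrium moves with $x$ at a speed exponential in $m$. We show that it does control the *distribution* of the equilibrium. Suppose that $x$ enters $s$ components of $H$ polynomially, with degree $r$ and Lipschitz constant $L$. Suppose that the shocks to these components are Gaussian with standard deviation $\sigma$, and that uniqueness holds on a neighbourhood of $\mathcal X$ of width $2\delta$. The precise conditions, including boundedness of $F$ and its smoothness in $x$, are (A1)–(A4) below. Let

$$
\Lambda\ \ge\ \max\Big\{\frac{rs}{\delta},\ \frac{4r\sqrt s\,L}{\sigma}\Big\}.\tag{1.3}
$$

Under these conditions we prove the following.

* The distribution of the equilibrium is analytic in $x$. Its $k$-th directional derivatives have total variation at most $3\,k!\,(2\Lambda)^k$, and its Fisher information is at most $96\Lambda^2$ (Theorem 3.2). This is the main result.
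* SAA restricted to a net finds an $\varepsilon$-optimal solution from $O(n\varepsilon^{-2}\log(2+\Lambda D/\varepsilon))$ scenarios, where $D$ is the diameter of $\mathcal X$ (Theorem 4.1). Unrestricted SAA can need a number proportional to $m$, even when $n=1$ and $\Lambda=4$ (Proposition 4.3).
* For fixed $n$, an $\varepsilon$-optimal solution takes $O((1+\Lambda D)^n\varepsilon^{-2})$ equilibrium computations, up to logarithmic factors. For any $n$, an $\varepsilon$-stationary point takes $O(n\Lambda^4\varepsilon^{-4})$ computations of an equilibrium and its Jacobian data (Theorems 5.1 and 5.2).

In contrast, if (1.2) may have up to three solutions, all easy to compute, then approximating $v^*$ within $10^{-3}$ is NP-hard with $n=1$ and $\Lambda=4$ (Theorem 6.1).

Several ingredients are known. Writing the density of a solution by a change of variables from the noise is the push-out method of Rubinstein [20], and it was used for lasso estimators by Zhou [25]. The link between uniqueness and the sign of a Jacobian is classical [12,16]. If $H=H_0(y,\zeta)+Bx$, smoothness is elementary because the expectation is a Gaussian convolution, as in Berthet et al. [2]. The difficulty arises when $x$ and $y$ interact, since differentiating the density then produces the inverse Jacobian of the VI. We avoid estimating that inverse. The Jacobian determinant is a polynomial in $x$, uniqueness fixes its weighted $L^1$ norm, and Bernstein's inequalities then apply in $L^1$. The use of a volume that is polynomial in a parameter is reminiscent of Milnor [17].

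Section 2 states the assumptions and gives examples. Section 3 proves the main theorem and extends it to analytic data and, in a weaker form, to non-Gaussian noise. Sections 4 and 5 treat sample sizes and algorithms. Section 6 deals with multiple equilibria.

## 2. The model and two examples

### 2.1 Assumptions

Let $\mathcal V\subset\mathbb R^n$ be open and convex. Let $\mathcal V_\delta$ be the convex set of points whose closed $\delta$-ball lies in $\mathcal V$. We fix $\delta>0$ with $\mathcal X\subset\mathcal V_{2\delta}$.

**(A1)** One of the following holds.

&nbsp;&nbsp;(a) $\mathcal C$ is bounded, and for each $x\in\mathcal V$ the VI (1.2) has exactly one solution with probability one.

&nbsp;&nbsp;(b) The VI has exactly one solution for every $x\in\mathcal V$, every $\zeta$ and every $\eta\in\mathbb R^m$.

**(A2)** $H=(H^{(1)},H^{(2)})\in\mathbb R^s\times\mathbb R^{m-s}$, where $1\le s\le m$ and $H^{(2)}$ does not depend on $x$. The mapping $H$ is a polynomial in $x$ of degree at most $r$, where $r\ge1$. Its coefficients are Borel in $(y,\zeta)$ and locally Lipschitz in $y\in\mathcal C$. For all $(y,\zeta)$, the mapping $H(\cdot,y,\zeta)$ is $L$-Lipschitz on $\mathcal V$.

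**(A3)** In the corresponding splitting $\eta=(\eta^{(1)},\eta^{(2)})$ the two parts are independent, $\eta^{(1)}\sim N(0,\sigma^2I_s)$, and $\eta^{(2)}$ has some density $p_2$.

If $s=m$, the second block is absent and $p_2:=1$. The last assumption is not used until Section 4.

**(A4)** $F$ is Borel, $|F|\le1$, and $F(\cdot,y,\zeta)$ is twice continuously differentiable on $\mathcal V$, with $\|\nabla_xF\|\le\Lambda$ and $\|\nabla_x^2F\|\le\Lambda^2$.

If $F$ and its first two derivatives in $x$ are bounded, (A4) can be arranged by scaling $F$ and increasing $\Lambda$. Continuity of $F$ in $y$ is not required. The Lipschitz constants of $H$ in $y$, the shape of $\mathcal C$ and the density $p_2$ do not appear in (1.3).

### 2.2 Examples

**Example 2.1** Let $\mathcal C$ be bounded and let $H(x,\cdot,\zeta)$ be continuous and monotone. The solution set of (1.2) is then non-empty and is a monotone multifunction of $\eta$. It is therefore a singleton for almost every $\eta$ [1], and (A1a) is automatic. This covers convex lower-level programs, including linear and semidefinite programs whose costs depend on $x$, and matrix games whose payoffs depend on $x$. It also covers monotone traffic equilibria in arc flows, with $s$ the number of arcs whose cost functions the planner can alter.

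**Example 2.2** Consider the Stackelberg–Nash–Cournot market of [21, Example 2.1], with leader supply $x$, inverse demand $\pi(\cdot,\zeta)$ and a box $\mathcal C$ of follower capacities. Let follower $i$ have marginal cost $c_i'(y_i)-\eta_i$. The followers' first-order conditions are (1.2) with

$$
H_i=c_i'(y_i)-\pi(x+Y,\zeta)-y_i\,\pi'(x+Y,\zeta),\qquad Y=y_1+\dots+y_m .
$$

Suppose that $\pi$ is a polynomial with bounded coefficients, the $c_i'$ are Lipschitz and $\mathcal V$ is bounded. Then (A2) holds with $s=m$. Uniqueness may come from any argument, for instance an index condition as in [16].

## 3. Properties of the distribution of the equilibrium

Let $\Pi$ be the projection onto $\mathcal C$, and consider Robinson's normal map [19]

$$
T_x(z,\zeta):=H(x,\Pi(z),\zeta)+z-\Pi(z),\qquad z\in\mathbb R^m .
$$

The mapping $y\mapsto y+\eta-H(x,y,\zeta)$ is a bijection from the solutions of (1.2) onto the solutions of $T_x(z,\zeta)=\eta$, and its inverse is $\Pi$. Under (A1) we denote the latter solution by $\bar z(x,\xi)$, so that $\bar y=\Pi(\bar z)$. Let $\nu$ be the product of Lebesgue measure on $\mathbb R^m$ and the distribution of $\zeta$, and let $\|\cdot\|_1$ be the norm of $L^1(\nu)$.

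By (A2), $T_x$ is a polynomial in $x$ whose coefficients are locally Lipschitz in $z$. By Rademacher's theorem they are all differentiable in $z$ on a Borel set of full $\nu$-measure. Put $J_x:=\det\nabla_zT_x$ on this set and $J_x:=0$ elsewhere. Only $s$ rows of $\nabla_zT_x$ depend on $x$, so $J_x$ is a polynomial in $x$ of degree at most $rs$.

We use three classical facts.

*Area formula* [7]. If $T:\mathbb R^m\to\mathbb R^m$ is locally Lipschitz and $\phi\ge0$ is Borel, then
$$\int\phi\,|\det\nabla T|\,dz=\int\sum_{z\in T^{-1}(q)}\phi(z)\,dq .$$

*Degree* [6]. The Brouwer degree is additive and homotopy invariant. If a continuous $T$ has a non-singular derivative at $z$, then $z$ is an isolated solution of $T(\cdot)=T(z)$, with index $\operatorname{sign}\det\nabla T(z)$.

*Bernstein's inequalities* [3]. If $P$ is a polynomial of degree at most $k$ with $\|P(t)\|\le M$ on $[-h,h]$, then

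$$
\|P(h\sin\theta)\|\le Me^{k|\operatorname{Im}\theta|}\quad(\theta\in\mathbb C),\qquad\|P'(0)\|\le kM/h .\tag{3.1}
$$

By the Hahn–Banach theorem, (3.1) holds for coefficients in any complex Banach space.

**Lemma 3.1** *Suppose that (A1) and (A2) hold. Put $W_x:=J_x$ if (A1a) holds, and $W_x:=|J_x|$ otherwise. Then $W_x(z,\zeta)$ is a polynomial in $x\in\mathcal V$ of degree at most $rs$. For every $x\in\mathcal V$, the function*

$$
\rho_x:=p(T_x)\,W_x
$$

*is a density of $(\bar z(x,\xi),\zeta)$ with respect to $\nu$. Moreover, for every Borel $\phi\ge0$ that vanishes wherever $p$ does,*

$$
\int\phi(T_x)\,|W_x|\,d\nu=\int\phi(q)\,dq.\tag{3.2}
$$

*Proof* Fix $x$. For almost every $\zeta$, almost every $q$ with $p(q)>0$ has exactly one preimage under $T_x(\cdot,\zeta)$. The area formula gives (3.2) and shows that $p(T_x)|J_x|$ is a density of $(\bar z,\zeta)$. It remains to determine the sign of $J_x$.

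In case (a), $T_x(\cdot,\zeta)$ differs from the identity by a bounded mapping. Hence its degree at any $q$, on all sufficiently large balls, is one. A point $z$ with $J_x(z,\zeta)<0$ has index $-1$, so $T_x(z,\zeta)$ must have a second preimage. The area formula and (A1a) now give $\int_{\{J_x<0\}}p(T_x)|J_x|\,d\nu=0$. Thus $p(T_x)|J_x|=\rho_x$ almost everywhere.

In case (b), fix $\zeta$. By injectivity, the mapping $v\mapsto T_x(z+v,\zeta)-T_x(z,\zeta)$ vanishes only at $v=0$. By homotopy invariance, its degree on the unit ball is the same for all $(x,z)$ in the connected set $\mathcal V\times\mathbb R^m$. This degree equals $\operatorname{sign}J_x(z,\zeta)$ whenever $J_x(z,\zeta)\neq0$. Hence $|J_x|=\pm J_x$, with a sign that depends only on $\zeta$. ■

Under (A3), $\rho_x(z,\zeta)$ is an entire function of $x$ for each $(z,\zeta)$. We write $\partial_d$ for differentiation in $x$ along $d$, with $(z,\zeta)$ held fixed.

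**Theorem 3.2** *Suppose that (A1)–(A3) hold and that $\Lambda$ satisfies (1.3). Then $x\mapsto\rho_x$ is a real analytic mapping from $\mathcal V$ into $L^1(\nu)$. For every $x\in\mathcal V_\delta$ and every unit vector $d$,*

$$
\|\partial_d^k\rho_x\|_1\le3\,k!\,(2\Lambda)^k,\qquad k=1,2,\dots\tag{3.3}
$$

*Moreover, $\partial_d\rho_x=0$ almost everywhere on $\{\rho_x=0\}$, and*

$$
\int_{\{\rho_x>0\}}\frac{(\partial_d\rho_x)^2}{\rho_x}\,d\nu\le96\Lambda^2 .\tag{3.4}
$$

*Proof* Write $T_t,W_t,\rho_t$ for the objects at the point $x+td$, extended to complex $t$. Then

$$
\rho_t=c\,\exp\Big(-\frac{T^{(1)}_t\cdot T^{(1)}_t}{2\sigma^2}\Big)\,p_2(T^{(2)})\,W_t,\qquad c:=(2\pi\sigma^2)^{-s/2},
$$

where the dot is the bilinear product and $T^{(2)}$ does not depend on $t$. Put $h:=rs/\Lambda$. By (1.3), $h\le\delta$ and $L^2h^2/\sigma^2\le s/16$. The polynomial $\Delta(t):=T^{(1)}_t-T^{(1)}_0$ has degree at most $r$ and satisfies $\|\Delta(t)\|\le Lh$ on $[-h,h]$. We shall twice use the inequality $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$.

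*Step 1: a weighted bound on the determinant.* Define a weight, independent of $t$, by

$$
g:=c\,\exp\big(-\|T^{(1)}_0\|^2/4\sigma^2\big)\,p_2(T^{(2)}).
$$

For real $|t|\le h$ we have $\|T^{(1)}_0\|^2\ge\frac12\|T^{(1)}_t\|^2-L^2h^2$. Applying (3.2) at the point $x+td$ gives

$$
\|gW_t\|_1\le e^{s/64}\int_{\mathbb R^s}c\,e^{-\|q\|^2/8\sigma^2}\,dq=2^se^{s/64}.
$$

By Lagrange interpolation, $t\mapsto gW_t$ is thus a polynomial with coefficients in $L^1(\nu)$, of degree at most $rs$. For $t=h\sin\theta$ with $|\operatorname{Im}\theta|\le1/r$, (3.1) yields

$$
\|gW_t\|_1\le2^se^{s/64}e^{s},\qquad\|\Delta(t)\|\le eLh .
$$

*Step 2: growth of the density.* For the same complex $t$,

$$
\operatorname{Re}\big(T^{(1)}_t\cdot T^{(1)}_t\big)=\|T^{(1)}_0+\operatorname{Re}\Delta\|^2-\|\operatorname{Im}\Delta\|^2\ge\tfrac12\|T^{(1)}_0\|^2-\|\Delta\|^2 .
$$

Hence $|\rho_t|\le\exp(e^2s/32)\,g\,|W_t|$. Since $e^2/32+\log2+1/64+1<2$, we obtain

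$$
\|\rho_{h\sin\theta}\|_1\le e^{2s}\qquad\text{for }|\operatorname{Im}\theta|\le1/r .
$$

For real $\theta$ this norm equals one, by Lemma 3.1. Let $\phi$ be a complex measurable function with $|\phi|\le1$. The function $\theta\mapsto\int\phi\,\rho_{h\sin\theta}\,d\nu$ is bounded on the strip. It is continuous there and holomorphic inside, because the coefficients of $gW_t$ supply a locally uniform integrable majorant. We apply the three-lines theorem on each half of the strip and take the supremum over $\phi$. This gives

$$
\|\rho_{h\sin\theta}\|_1\le e^{2rs|\operatorname{Im}\theta|},\qquad|\operatorname{Im}\theta|\le1/r .
$$

Let $R:=1/(2\Lambda)=h/(2rs)$. For complex $|w|\le\frac12$ we have $|\arcsin w|\le\arcsin|w|\le\pi|w|/3$. So every complex $t$ with $|t|\le R$ equals $h\sin\theta$ for some $|\theta|\le\pi/(6rs)$, and therefore

$$
\|\rho_t\|_1\le e^{\pi/3}<3\qquad\text{for all complex }|t|\le R.\tag{3.5}
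$$

*Step 3: derivatives.* Write $\rho_t=\sum_ka_kt^k$ pointwise. Let $M(z,\zeta)$ be the mean of $|\rho_t(z,\zeta)|$ over the circle $|t|=R$. Cauchy's formula gives $|a_k|\le MR^{-k}$, and (3.5) gives $\|M\|_1\le3$. This proves (3.3). Taylor's formula with integral remainder then shows that for $x,x'\in\mathcal V_\delta$,

$$
\Big\|\rho_{x'}-\sum_{j<k}\frac1{j!}\,\partial_{x'-x}^{\,j}\rho_x\Big\|_1\le3\,\big(2\Lambda\|x'-x\|\big)^k.\tag{3.6}
$$

The argument applies to every $\delta>0$, so analyticity holds on all of $\mathcal V$.

*Step 4: Fisher information.* We use the argument behind Glaeser's inequality [11]. For almost every $(z,\zeta)$ we have $\rho_t\ge0$ for all rational $t\in[-h,h]$, and hence for all real $t\in[-h,h]$. For real $|t|\le R/2$ it follows that

$$
0\le a_0+a_1t+2Mt^2/R^2 .
$$

If $M>0$, take $t=-a_1R^2/(4M)$, which satisfies $|t|\le R/4$. This gives

$$a_1^2\le8Ma_0/R^2=32\Lambda^2Ma_0,$$

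and the same inequality is trivial if $M=0$. Thus $a_1=0$ where $a_0=0$, and integrating $a_1^2/a_0$ gives (3.4). ■

### 3.1 Other noise and other data

A Lipschitz bound holds for many non-Gaussian shocks. Define

$$
\varpi(t):=\int\sup\big\{|p(q+v)-p(q)|:\ v\in\mathbb R^s\times\{0\},\ \|v\|\le t\big\}\,dq .
$$

**Proposition 3.3** *Suppose that (A1) and (A2) hold. In case (A1a), suppose also that for each $x\in\mathcal V$ the solution is unique for almost every $\zeta$ and Lebesgue almost every $\eta$. If $\varpi(t)\le t/\sigma_0$ for $0\le t\le\sigma_0$, then*

$$
\|\rho_x-\rho_{x'}\|_1\le3rs\max\{1/\delta,\ L/\sigma_0\}\,\|x-x'\|,\qquad x,x'\in\mathcal V_\delta .
$$

*Proof* Identity (3.2) now holds for all $\phi\ge0$. Let $h:=\min\{\delta,\sigma_0/L\}$ and, in the notation above, let $P(t):=p(T_0)W_t$. For real $|t|\le h$, (3.2) gives $\|\rho_t-P(t)\|_1\le\varpi(L|t|)\le|t|/h$. Hence $\|P(t)\|_1\le2$, and (3.1) gives $\|P'(0)\|_1\le2rs/h$. Since $P(0)=\rho_0$,

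$$
\limsup_{t\to0}\ \|\rho_t-\rho_0\|_1/|t|\le(1+2rs)/h\le 3rs/h .
$$

This holds at every point of the segment from $x$ to $x'$, and the claim follows. ■

For example, let $\eta^{(1)}$ be uniform on a cube of side $a$ and independent of $\eta^{(2)}$. For $t\le a/2$ we have $\varpi(t)\le(1+2t/a)^s-(1-2t/a)^s$, so one can take $\sigma_0=a/(6s)$.

Polynomial dependence on $x$ can be relaxed to analytic dependence. The size of the data then enters logarithmically, and still no stability is needed.

**Proposition 3.4** *Suppose that (A1a) holds, that $\mathcal C$ has diameter $D_0$, and that $\eta\sim N(0,\sigma^2I_m)$. In place of (A2), suppose that $H$ is Borel and extends holomorphically in $x$ to $\mathcal U:=\{x+iv:\ x\in\mathcal V,\ \|v\|<2\delta\}$. Suppose that the extension is $L$-Lipschitz in $x\in\mathcal U$ and $K$-Lipschitz in $y\in\mathcal C$. Then the conclusions of Theorem 3.2 hold with*

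$$
\Lambda:=3\max\Big\{\frac{m_*}{\delta},\ \frac{\sqrt{m_*}\,L}{\sigma}\Big\},\qquad m_*:=m\log\big[(2+K)(2+D_0/\sigma)\big].
$$

*Proof* At almost every $(z,\zeta)$, the mapping $T_x$ is differentiable in $z$ for all $x$ in a countable dense subset of $\mathcal U$. The difference quotients are holomorphic in $x$ and bounded by $K+1$, hence equicontinuous. So at such points $T_x$ is differentiable for every $x\in\mathcal U$, and $J_x$ is holomorphic in $x$. Hadamard's inequality gives $|J_x|\le(K+1)^m$. The proof of Lemma 3.1 shows that $\rho_x:=p(T_x)J_x$ is the required density for real $x$.

Put $h:=\min\{\delta,\sigma\sqrt{m_*}/L\}$ and define $g$ as before. As in Step 2, $|\rho_t|\le e^{m_*/2}(K+1)^mg$ for complex $|t|\le h$. For fixed $\zeta$, the mapping $T_0$ is within $B:=(K+1)D_0$ of a translation $z\mapsto z+z_0$. With $\tau^2:=\sigma^2+B^2$ we get

$$
\frac{\|T_0\|^2}{4\sigma^2}\ge\frac{\|z+z_0\|^2}{8\tau^2}-\frac14,\qquad\text{so that}\qquad\|g\|_1\le e^{1/4}(2\tau/\sigma)^m .
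$$

Since $[2(K+1)\tau/\sigma]^m\le e^{2m_*}$ and $m_*>1$, we have $\|\rho_t\|_1\le e^{3m_*}$ for complex $|t|\le h$. Apply the three-lines theorem with $t=(h/2)\sin\theta$ and $|\operatorname{Im}\theta|\le1$. It gives $\|\rho_t\|_1\le e^{3m_*|\operatorname{Im}\theta|}$, and hence (3.5) with $R=h/(6m_*)=1/(2\Lambda)$. Steps 3 and 4 are unchanged. ■

**Example 3.5** The term $rs/\delta$ in (1.3) is needed, even as $L/\sigma\to0$. Let $rs\ge4$, $\mathcal V=(-1,1)$, $\delta=\frac12$ and $\mathcal C=\mathbb R^{s+1}$, and let $\eta$ be standard Gaussian. Factor the Chebyshev polynomial $P$ of degree $rs$ into real polynomials $P_1,\dots,P_s$ of degree $r$. Let $\chi$ be the projection onto a bounded interval so large that $\kappa:=(\mathbb E\chi'(\eta_0))^s\ge\frac12$. With $\lambda:=\varepsilon^{-s-1}$, put $F:=\cos(\lambda y_s)$ and

$$
H_0:=y_0-\tfrac{\varepsilon}{2}\sin(\lambda y_s),\qquad H_j:=y_j-\varepsilon P_j(x)\chi(y_{j-1}),\quad j=1,\dots,s .
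$$

Eliminating $y_1,\dots,y_s$ leaves a fixed-point equation for $y_0$ with contraction factor at most $\frac12$. So (A1b) holds, and

$$
J_x=1-\tfrac12P(x)\cos(\lambda y_s)\prod_{j<s}\chi'(y_j).
$$

As $\varepsilon\to0$ we have $L\to0$, and $H$ tends uniformly to the identity. By dominated convergence and the Riemann–Lebesgue lemma,

$$f(x)=\int F\,p(H)J_x\,dy\ \longrightarrow\ -\kappa P(x)/4 .$$

The polynomial $P$ changes by one between $0$ and $\sin(\pi/(2rs))$. Thus for small $\varepsilon$ we may take $\Lambda=2rs$, while the Lipschitz constant of $f$ on $\mathcal V_\delta$ is at least $\Lambda/26$.

The same construction with $s=1$ and $P(x)=\cos kx$, for arbitrarily large $k$, shows that (A2) cannot be replaced by bounds on finitely many derivatives of $H$ in $x$.

## 4. Sample size estimates

From now on we also assume (A4). We have $f(x)=\int F(x,\Pi(z),\zeta)\rho_x\,d\nu$. By Theorem 3.2 and the product rule, $f$ is twice continuously differentiable, and on $\mathcal V_\delta$

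$$
\|\nabla f\|\le\Lambda+6\Lambda=7\Lambda,\qquad\|\nabla^2f\|\le\Lambda^2+12\Lambda^2+24\Lambda^2=37\Lambda^2 .\tag{4.1}
$$

Let $\xi^1,\dots,\xi^N$ be an i.i.d. sample and put $\hat f_N(x):=N^{-1}\sum_jQ(x,\xi^j)$. Let $\mathcal X_\varepsilon\subset\mathcal X$ be an $\varepsilon/(14\Lambda)$-net with at most $(1+28\Lambda D/\varepsilon)^n$ points, fixed before sampling.

**Theorem 4.1** *Suppose that (A1)–(A4) hold, that $\varepsilon,\alpha\in(0,1)$, and that*

$$
N\ge\frac{32}{\varepsilon^2}\Big[n\log\Big(1+\frac{28\Lambda D}{\varepsilon}\Big)+\log\frac2\alpha\Big].
$$

*Then, with probability at least $1-\alpha$, every minimizer $\hat x$ of $\hat f_N$ over $\mathcal X_\varepsilon$ satisfies $f(\hat x)\le v^*+\varepsilon$.*

*Proof* By Hoeffding's inequality, the event $|\hat f_N(x)-f(x)|>\varepsilon/4$ has probability at most $2e^{-N\varepsilon^2/32}$ at each point of the net. If none of these events occurs, then $f(\hat x)\le\min_{\mathcal X_\varepsilon}f+\varepsilon/2$. By (4.1), $\min_{\mathcal X_\varepsilon}f\le v^*+\varepsilon/2$. ■

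This has the form of estimate (5.14) in [21], with $\Lambda$ in place of the mean Lipschitz modulus of $Q(\cdot,\xi)$. Only Lipschitz continuity of $f$ was used. The theorem therefore also holds for the noise in Proposition 3.3, with $\Lambda\ge rs\max\{1/\delta,L/\sigma_0\}$.

### 4.1 The unrestricted SAA problem

The net cannot be dispensed with. To show this, we make the equilibrium reproduce a noisy doubling map. Using a lower-level problem to read the digits of a scalar decision is an idea found in [22]. Here it has to work with noise in every equation.

Fix an integer $\ell\ge1$ and put $\tau:=10^{-5}/\ell$ and $A:=\tau^{-2}$. For a parameter $w\in[-1,1]$, consider variables $u_0,\dots,u_\ell$ and $b_0,\dots,b_{\ell-1}$ in $[0,1]$. The components of $H$ attached to $u_0$, $b_k$ and $u_{k+1}$ are, respectively,

$$
16u_0-8-wx,\qquad b_k-A(u_k-\tfrac12),\qquad A(u_{k+1}-2u_k+b_k).\tag{4.2}
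$$

Their shocks $\eta_0,\eta_k',\eta_{k+1}$ are independent standard Gaussians. Write $[\cdot]$ for the projection onto $[0,1]$. The VI has the unique solution

$$
u_0=\Big[\frac12+\frac{wx+\eta_0}{16}\Big],\qquad b_k=\big[A(u_k-\tfrac12)+\eta_k'\big],\qquad u_{k+1}=\Big[2u_k-b_k+\frac{\eta_{k+1}}A\Big].
$$

Define $U_k\in[0,1)$ by $U_0\equiv\frac12+(wx+\eta_0)/16$ and $U_{k+1}\equiv2U_k+\eta_{k+1}/A$, both modulo one. Then

$$
U_k\equiv2^{k-4}wx+Z_k\pmod 1,\tag{4.3}
$$

where $Z_k$ depends on the shocks alone.

**Lemma 4.2** *For fixed $x\in[0,1]$ and $w=\pm1$, we have $u_k=U_k$ for all $k\le\ell$ with probability at least $1-5\cdot10^{-4}$.*

*Proof* The density of $U_0$ is at most $1+16/\sqrt{2\pi}<8$. Doubling modulo one preserves this bound, and so does adding an independent variable. Consider the event that

* $|\eta_0|<7$;
* the other $2\ell$ shocks are at most $1/(2\tau)$ in absolute value;
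* no $U_k$ with $k<\ell$ is within $\tau$ of $\{0,\frac12,1\}$.

Using Chebyshev's inequality for the second condition, the complement has probability at most $10^{-5}+8\ell\tau^2+32\ell\tau<5\cdot10^{-4}$.

On this event $u_0=U_0$. Suppose that $u_k=U_k$. Then $A|u_k-\frac12|\ge1/\tau$, so $b_k$ is the indicator of $u_k>\frac12$, and $2u_k-b_k\in[2\tau,1-2\tau]$. Since $|\eta_{k+1}|/A\le\tau/2$, the projection is inactive and $u_{k+1}=U_{k+1}$. ■

Fix a continuous, piecewise linear, $1$-periodic function $\psi:\mathbb R\to[0,1]$ with rational data and mean $\frac12$. We choose it to agree with the indicator of $[0,\frac12)+\mathbb Z$ except within $10^{-5}$ of $\frac12\mathbb Z$. For an integer $v\ge1$, put $k(i):=10i+3$ for $i=1,\dots,v$, and take $\ell:=k(v)$.

**Proposition 4.3** *For arbitrarily large $m$ there is a problem satisfying (A1)–(A4), with $\mathcal X=[0,1]$, $\Lambda=4$, $\mathcal C=[0,1]^m$ and $H$ affine in $(x,y)$, that has the following property. If $N\le m/3000$, then with probability at least $0.9$ every minimizer $\hat x$ of $\hat f_N$ over $\mathcal X$ satisfies $f(\hat x)\ge v^*+1/32$.*

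*Proof* Use (4.2) with $w=1$, $\mathcal V=(-1,2)$ and $\delta=\frac14$. Then $r=s=L=\sigma=1$ and $m=20v+7$. Let $\zeta=(i,\varphi)$ be uniform on $\{1,\dots,v\}\times[0,1]$, and put

$$
F:=\frac x2\Big(\psi(u_{k(i)}+\varphi)-\frac14\Big).
$$

Then $f(x)=x/8$. Also $\hat f_N(x)=\frac x2(\bar\psi(x)-\frac14)\ge-x/8$, where $\bar\psi(x)$ is the sample mean of the $\psi$ terms.

Suppose that an index $i$ occurs in exactly one scenario $j$. Choose $\alpha_i\in[0,1)$ with $\alpha_i+Z^j_{k(i)}+\varphi^j\equiv\frac34$. For all other indices put $\alpha_i:=0$. Define $\tilde x\in[\frac12,1]$ through its binary digits. The first digit is one, the digits in positions $10i,\dots,10i+9$ are the first ten digits of $\alpha_i$, and the rest are zero. Then $2^{k(i)-4}\tilde x$ is within $2^{-10}$ of $\alpha_i$ modulo one. By (4.3), a scenario contributes nothing to $\bar\psi(\tilde x)$ if its index is not repeated and the conclusion of Lemma 4.2 holds for it at $\tilde x$.

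Given the indices and the shocks, the numbers $Z^j_{k(i^j)}+\varphi^j$ are independent and uniform modulo one. Hence $\tilde x$ is independent of the shocks, and Lemma 4.2 applies at $\tilde x$. Since $N\le v/100$,

$$
\mathbb E\,\bar\psi(\tilde x)\le N/v+5\cdot10^{-4}\le0.0105 .
$$

By Markov's inequality, $\bar\psi(\tilde x)\le\frac18$ with probability at least $0.9$. In that case $\min\hat f_N\le-\frac1{32}$, which forces $\hat x\ge\frac14$. ■

## 5. Some algorithmic consequences

By an *equilibrium computation* we mean the exact solution of (1.2) for one pair $(x,\xi)$. We count these computations and make no claim about the cost of each.

For fixed $n$, analyticity lets us optimize globally at nearly the rate $\varepsilon^{-2}$ of a single Monte Carlo integral. We interpolate Monte Carlo estimates, as is done in parametric integration [14].

**Theorem 5.1** *Suppose that (A1)–(A4) hold and that $\varepsilon,\alpha\in(0,1)$. With probability at least $1-\alpha$, one can find an $\varepsilon$-optimal solution of (1.1), and estimate $v^*$ within $\varepsilon$, using at most*

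$$
c_n\,(1+\Lambda D)^n\,\varepsilon^{-2}\,\log^{n+1}\Big(\frac2\varepsilon\Big)\,\log\frac{2+\Lambda D}{\varepsilon\alpha}
$$

*equilibrium computations, where $c_n$ depends only on $n$.*

*Proof* Cover $\mathcal X$ by $O_n((1+\Lambda D)^n)$ cubes of diameter $1/(2\Lambda)$ that meet $\mathcal X$. These cubes lie in $\mathcal V_\delta$. By (3.6), on each cube $\rho_x$ is within $3\cdot2^{-k}$, in $L^1(\nu)$, of a polynomial in $x$ of degree less than $k$.

On each cube take the tensor grid $\{x_i\}$ of $k^n$ Chebyshev nodes, with Lagrange polynomials $l_i$. These satisfy $\sum_i|l_i(x)|\le\lambda_k:=(1+\log k)^n$ on the cube [23]. Interpolation reproduces the polynomial above, so

$$
\Big\|\rho_x-\sum_il_i(x)\rho_{x_i}\Big\|_1\le3\cdot2^{-k}(1+\lambda_k).
$$

Let $k$ be the least positive integer for which the right side is at most $\varepsilon/8$. Then $k=O_n(\log(2/\varepsilon))$ and $\lambda_k^2=O_n(k)$.

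Solve (1.2) at all nodes for $N:=\lceil128\lambda_k^2\varepsilon^{-2}\log(2|\mathcal X_\varepsilon|/\alpha)\rceil$ scenarios. Assign each $x\in\mathcal X_\varepsilon$ to a cube that contains it, and put

$$
\tilde f(x):=\frac1N\sum_{j=1}^N\sum_il_i(x)\,F\big(x,\bar y(x_i,\xi^j),\zeta^j\big).
$$

This is an average of i.i.d. terms bounded by $\lambda_k$, whose mean is within $\varepsilon/8$ of $f(x)$. By Hoeffding's inequality, $|\tilde f-f|\le\varepsilon/4$ on $\mathcal X_\varepsilon$ with probability at least $1-\alpha$. As in Theorem 4.1, a minimizer and the minimum of $\tilde f$ over $\mathcal X_\varepsilon$ have the required accuracy. Multiplying $N$ by the number of nodes gives the count. ■

### 5.1 Stationary points

Differentiating $Q(\cdot,\xi)$ is not a reliable way to estimate $\nabla f$. In (4.2) the derivative of $u_\ell$ is usually $2^{\ell-4}w$. For a lower-level linear program, $\bar y(\cdot,\xi)$ is piecewise constant and its derivative misses the response altogether. We use instead the score function estimator

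$$
G(x,\xi):=\nabla_xF(x,\bar y,\zeta)+F(x,\bar y,\zeta)\,S,\qquad S:=(\nabla_x\log\rho_x)(\bar z,\zeta).
$$

With probability one $\rho_x(\bar z,\zeta)>0$, so $\nabla_zT_x$ exists and is non-singular at $\bar z$. Explicitly,

$$
S_i=-\sigma^{-2}\,\eta^{(1)}\cdot\partial_{x_i}H^{(1)}(x,\bar y,\zeta)+\operatorname{tr}\big[(\nabla_zT_x)^{-1}\,\partial_{x_i}\nabla_zT_x\big].
$$

We have assumed no bound on the inverse matrix in this formula. Nevertheless, Theorem 3.2 gives

$$
\mathbb E\,G(x,\xi)=\nabla f(x),\qquad\mathbb E\|G(x,\xi)\|^2\le2\Lambda^2+192n\Lambda^2\le194\,n\Lambda^2 .\tag{5.1}
$$

The first identity uses the fact that $\nabla_x\rho_x$ vanishes almost everywhere on $\{\rho_x=0\}$.

Let $\beta:=37\Lambda^2$ and define

$$\operatorname{Res}(x):=\beta\big(x-\Pi_{\mathcal X}(x-\nabla f(x)/\beta)\big),$$

where $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. This residual vanishes exactly when $0\in\nabla f(x)+\mathcal N_{\mathcal X}(x)$. Starting from $x_0\in\mathcal X$, iterate $x_{k+1}:=\Pi_{\mathcal X}(x_k-G_k/\beta)$, where $G_k$ is the average of $B$ fresh copies of $G(x_k,\xi)$.

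**Theorem 5.2** *Suppose that (A1)–(A4) hold and that $0<\varepsilon\le\Lambda$. Take $K:=\lceil32\beta/\varepsilon^2\rceil$ and $B:=\lceil3880\,n\Lambda^2/\varepsilon^2\rceil$, and draw $\hat x$ uniformly from $x_0,\dots,x_{K-1}$. Then $\mathbb E\|\operatorname{Res}(\hat x)\|^2\le\varepsilon^2$. The method uses $O(n\Lambda^4\varepsilon^{-4})$ equilibrium computations and evaluations of $G$.*

*Proof* Given (4.1) and (5.1), the argument is the standard one [10]. Put $d_k:=x_{k+1}-x_k$ and $\Delta_k:=G_k-\nabla f(x_k)$. The projection inequality gives $G_k\cdot d_k\le-\beta\|d_k\|^2$. Hence

$$
f(x_{k+1})-f(x_k)\le-\frac\beta2\|d_k\|^2+\|\Delta_k\|\,\|d_k\|\le-\frac\beta4\|d_k\|^2+\frac{\|\Delta_k\|^2}\beta .
$$

Since the projection is non-expansive, $\|\operatorname{Res}(x_k)\|\le\beta\|d_k\|+\|\Delta_k\|$. Therefore

$$
\|\operatorname{Res}(x_k)\|^2\le8\beta\big(f(x_k)-f(x_{k+1})\big)+10\|\Delta_k\|^2 .
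$$

Average over $k$ and use $|f|\le1$ and (5.1). This gives $\mathbb E\|\operatorname{Res}(\hat x)\|^2\le16\beta/K+1940\,n\Lambda^2/B\le\varepsilon^2$. ■

Theorems 4.1, 5.1 and 5.2 use (A1)–(A3) only through the conclusions of Theorem 3.2 and the inequality $\Lambda\ge1/\delta$. They therefore also hold in the setting of Proposition 3.4.

## 6. Problems with multiple equilibria

When (1.2) has several solutions, the *optimistic* formulation defines $Q(x,\xi)$ as the minimum of $F$ over them, and the *pessimistic* formulation takes the maximum [21, Section 2.1]. In both cases $v^*:=\inf_{\mathcal X}f$.

Suppose that $n=D=1$ and $\Lambda=4$. With a unique equilibrium, Theorem 5.1 estimates $v^*$ within $10^{-3}$, with probability $0.99$, from a number of equilibrium computations bounded by an absolute constant. Allowing three equilibria changes this completely.

**Theorem 6.1** *Consider problems satisfying (A2)–(A4) with $\mathcal X=[0,1]$, $r=s=L=\sigma=1$ and $\Lambda=4$, in which*

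1. *$\mathcal C$ is a box, $\eta$ is standard Gaussian, and $H$ is affine in $y$ with coefficients of size $O(m^2)$;*
2. *$F$ does not depend on $x$ and is Lipschitz in $y$ with an absolute constant;*
3. *for all $(x,\xi)$ the VI has at least one and at most three solutions, and these can be listed in $O(m)$ arithmetic operations.*

*In both the optimistic and the pessimistic formulation, it is NP-hard to approximate $v^*$ within $10^{-3}$.*

*Proof* Take a graph with vertices $1,\dots,v$ and a non-empty edge set $E$. Let $\mu\ge\frac12$ be the largest fraction of edges in a cut. By Håstad's theorem [13], it is NP-hard to approximate $\mu$ within any fixed ratio greater than $16/17$.

Use the system (4.2), with $\mathcal V=\mathbb R$ and $\delta=1$. Make $w\in[-1,1]$ an additional equilibrium variable, with component $-Aw$ and its own shock $\eta_w$. The solutions for $w$ are

* $w=1$, if $\eta_w\ge-A$;
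* $w=-1$, if $\eta_w\le A$;
* $w=-\eta_w/A$, if $|\eta_w|<A$.

Each determines the other variables by the recursion following (4.2). With probability at least $1-4\tau^2$ all three exist and the third has $|w|\le\tau/2$.

Let $\zeta=(i,j,\varphi)$, where $ij$ is a uniformly chosen edge and $\varphi$ is independent and uniform on $[0,1]$. In the optimistic case put

$$
F:=-w^2\,\psi\big(u_{k(i)}-u_{k(j)}+\varphi\big).
$$

The instance has the listed properties and can be written down in polynomial time.

Let $\theta_i:=2^{10i}x$, and let $\langle t\rangle$ denote the distance from $t$ to $\mathbb Z$. The equilibria with $w=1$ and $w=-1$ see the same shocks. By (4.3), once each $u_k$ is replaced by $U_k$, their arguments of $\psi$ differ by exactly $\theta_i-\theta_j$ modulo one. Two half-circles of $\mathbb R/\mathbb Z$ that are offset by $t$ have a union of length $\frac12+\langle t\rangle$. Averaging over $\varphi$ and the edge therefore gives

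$$
\Big|f(x)+\frac12+\Gamma(x)\Big|\le2\cdot10^{-3},\qquad\Gamma(x):=\frac1{|E|}\sum_{ij\in E}\langle\theta_i-\theta_j\rangle,\tag{6.1}
$$

for every $x\in[0,1]$. The error consists of at most $10^{-3}$ from two applications of Lemma 4.2, at most $5\tau^2$ from $\eta_w$ and the third equilibrium, and at most $8\cdot10^{-5}$ from replacing $\psi$ by an indicator.

A uniformly random half-circle separates $\theta_i$ from $\theta_j$ with probability $2\langle\theta_i-\theta_j\rangle$. Hence $\Gamma(x)\le\mu/2$ for all $x$. Conversely, let $c\in\{0,1\}^v$ be a maximum cut and put $x:=\sum_ic_i2^{-10i-1}$. Then $\theta_i\in c_i/2+[0,2^{-10})$ modulo one, so $\Gamma(x)\ge\mu/2-10^{-3}$. By (6.1),

$$
\big|v^*+\tfrac12(1+\mu)\big|\le3\cdot10^{-3}.
$$

An estimate of $v^*$ within $10^{-3}$ thus gives $\mu$ within $0.008$. Subtracting $0.008$ yields a number between $0.968\mu$ and $\mu$. Since $0.968>16/17$, the optimistic case is proved.

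In the pessimistic case put $F:=w^2\psi(u_{k(i)}-u_{k(j)}+\varphi+w/4)$. The offset becomes $\theta_i-\theta_j+\frac12$, and $\langle t+\frac12\rangle=\frac12-\langle t\rangle$. So $|f(x)-1+\Gamma(x)|\le2\cdot10^{-3}$, and the rest of the argument is the same. ■

In these instances every second-stage problem is easy to solve. The hardness comes from comparing two equilibria under the same shock, which cancels the noise and exposes the fine dependence on $x$. For background on the variational inequalities and degree arguments used here, see [8,9].
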